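\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\Vert #1\Vert_L}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Sharp Exponential Inequalities for Bounded Weakly Dependent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sums of bounded stationary variables that are L-weakly dependent or strongly mixing, with coefficients $O(e^{-\phi(k)})$ for a convex function $\phi$. We prove a Bernstein inequality in which the bound on the variables is multiplied by a factor of order $H_n=\sum_{k\leq n}1/\phi(k)$. When $\phi$ is also regularly varying and $H_n\to\infty$, we construct two-valued sequences showing that this factor is optimal, including its asymptotic constant $1/\log 2$. For convex regularly varying rates, it follows that Hoeffding's inequality holds throughout the class if and only if $\sum_k1/\phi(k)<\infty$. For coefficients $O(\rho^k)$ the exact loss is one logarithm: the worst large deviation probability of centered variables bounded by 1 has the exponential order $\rho^{\varepsilon n/\log_2n}$. If the asymptotic variance is positive, moderate deviations are then Gaussian up to $o(n/\log n)$, and this range cannot be enlarged.
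\end{abstract}

\section{Introduction}

Exponential inequalities are the usual starting point for convergence rates in statistics. For independent, centered and bounded variables, the inequalities of Bernstein and Hoeffding show that $\prob{S_n\geq\varepsilon n}$ decreases geometrically. Their versions for dependent variables are usually weaker, and it is seldom clear whether the loss comes from the dependence or from the proof.

For weak dependence in the sense of Doukhan and Louhichi~\cite{DL99}, with geometrically decreasing coefficients, the inequality of Kallabis and Neumann~\cite{KN06} bounds this probability by $\exp(-Cn^{1/3})$ (see also Doukhan and Neumann~\cite{DN07}). Seeking stronger inequalities, Arab and Oliveira~\cite{AO17} introduced L-weak dependence, which extends quasi-association. Under geometric decrease, their blocking argument reaches $\exp(-Cn^{1/2})$.

More is known for geometrically strongly mixing variables bounded by $c$. Merlev\`ede, Peligrad and Rio~\cite{MPR09} bounded $\prob{\Abs{S_n}\geq x}$ by expressions of the forms
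\begin{equation}\label{eq:mpr}
\exp\left(\frac{-Cx^2}{nc^2+cx\log n\log\log n}\right),\qquad
\exp\left(\frac{-Cx^2}{n\tau^2+c^2+cx\log^2n}\right),
\end{equation}
where $\tau^2$ is a variance parameter. They also obtained moderate deviations for $x=o(n/(\log n\log\log n))$. Slower rates and unbounded variables are treated in \cite{MPR11}. Schonmann~\cite{Sch89} proved exponential convergence of averages under uniform mixing and observed that it may fail under strong mixing. Bryc and Dembo~\cite{BD96} proved a large deviation principle when the mixing coefficients decrease faster than $\exp(-k(\log k)^{1+\delta})$. For geometrically ergodic Markov chains, a logarithm is needed in Bernstein's inequality when the variance is small (Adamczak~\cite{Ada08}), but Hoeffding's inequality holds without one (Dedecker and Gou\"ezel~\cite{DG15}). We know of no earlier result that identifies the true loss, either under weak dependence or under strong mixing.

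We determine this loss for centered stationary variables bounded by $c$, with asymptotic variance $\sigma^2$ and coefficients $O(e^{-\phi(k)})$, where $\phi$ is convex. Put $H_n=\sum_{k\leq n}1/\phi(k)$. If $H_n$ is bounded, Hoeffding's inequality holds, with a constant depending on the sequence. Otherwise,
$$
\prob{S_n\geq\sqrt{2(\sigma^2+o(1))nu}+(1+o(1))\frac{cH_n}{\log2}\,u}\leq e^{-u},\qquad u>0.
$$
Our main result is that, for regularly varying $\phi$, neither $H_n$ nor the constant $1/\log2$ can be improved. The examples take the values $\pm1$ and are both L-weakly dependent and absolutely regular. In particular, even coefficients $O(k^{-k})$ do not guarantee exponential convergence in the law of large numbers. In the geometric case we replace both logarithmic factors in (\ref{eq:mpr}) by the optimal $\log n$, without assuming stationarity.

The upper bound uses the Cantor sets of \cite{MPR09,MPR11}. There, the variables lying outside the set are dealt with by repeating the construction. We average over all translates of a single set, in the manner of the fractional covers of Hoeffding~\cite{Hoe63} and Janson~\cite{Jan04}, so that no variables are left over. The examples are built by adding signed measures to a product measure. These signed measures make long constant runs more likely, but vanish whenever a sufficiently long interval is left unobserved. This construction, and the induction proving its positivity, are inspired by Shearer's measure and the Lov\'asz local lemma \cite{She85,SS05}.

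Section~2 fixes the dependence conditions. Section~3 proves the Bernstein inequality, and Section~4 derives large and moderate deviation rates from it. Section~5 constructs the examples and states the resulting characterizations.

\section{Definitions and framework}

Throughout, the variables $X_i$ are centered, $S_n=X_1+\cdots+X_n$ and $X_I=(X_i,\,i\in I)$. The Lipschitz norm $\norm{f}$ refers to the distance $\sum_i\Abs{x_i-y_i}$. The letter $C$ denotes constants that may change from line to line.

\begin{definition}[\cite{AO17}]
A sequence is L-weakly dependent if there are summable coefficients $\gamma_k\geq0$ such that
\begin{equation}\label{eq:L}
\Abs{\Cov(f(X_I),g(X_J))}\leq\norm{f}\norm{g}\sum_{i\in I}\sum_{j\in J}\gamma_{\Abs{j-i}}
\end{equation}
for all finite disjoint $I,J$ and all Lipschitz $f,g$. Its Cox--Grimmett coefficients are $v(k)=\sum_{j\geq k}\gamma_j$.
\end{definition}

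The sets in (\ref{eq:L}) may be interlaced, and our examples satisfy this full condition. The upper bounds need less. They only use a nonincreasing sequence $w(k)$, $k\geq1$, such that
\begin{equation}\label{eq:W}
\Abs{\Cov(f(X_I),g(X_J))}\leq\norm{f}\norm{g}\,w(k)\quad\mbox{if }\min J-\max I\geq k.
\end{equation}

\begin{example}\label{ex:L}
An L-weakly dependent sequence satisfies (\ref{eq:W}) with $w(k)=\sum_{j\geq k}v(j)$, whenever this series converges.
\end{example}

\begin{example}\label{ex:alpha}
Let $\alpha(k)$ and $\beta(k)$ be the strong mixing and absolute regularity coefficients, so that $\alpha(k)\leq\beta(k)$ (see Bradley~\cite{Bra05}). Suppose $\Abs{X_i}\leq c$. Replacing coordinates by zero one at a time, write $f(X_I)=f(0)+\sum_{i\in I}f_i$, where $f_i$ depends on the variables up to time $i$ and $\Abs{f_i}\leq c\norm{f}$. Likewise, write $g(X_J)=g(0)+\sum_{j\in J}g_j$, where $g_j$ depends on the variables from time $j$ onwards. Since $\Abs{\Cov(f_i,g_j)}\leq4\alpha(j-i)\Vert f_i\Vert_\infty\Vert g_j\Vert_\infty$, condition (\ref{eq:W}) holds with
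$$
w(k)=4c^2\sum_{j\geq k}(j-k+1)\alpha(j).
$$
\end{example}

A \emph{rate function} is a convex function $\phi$ on $[0,\infty)$ that vanishes at 0 and is positive elsewhere. Geometric decrease corresponds to $\phi(x)=x\log(1/\rho)$. Write $H_x=\sum_{1\leq k\leq x}1/\phi(k)$. As $\phi(x)/x$ is nondecreasing,
\begin{equation}\label{eq:H}
0\leq H_y-H_x\leq\frac{1+\log(y/x)}{\phi(1)},\qquad1\leq x\leq y.
\end{equation}

Let $\mathcal{W}(\phi)$ be the class of centered, bounded, strictly stationary sequences satisfying (\ref{eq:W}) with $w(k)=O(e^{-\phi(k)})$. Since $\phi(k+j)\geq\phi(k)+j\phi(1)$, this bound on $w$ follows from either $v(k)=O(e^{-\phi(k)})$ or $\alpha(k)=O(e^{-\phi(k)})$. In this class $\Abs{\Cov(X_1,X_{k+1})}\leq w(k)$. Hence $\sigma^2=\lim\E S_n^2/n$ exists, and there is $V>0$ such that
\begin{equation}\label{eq:V}
\Abs{\E S_m^2-m\sigma^2}\leq V,\qquad w(k)\leq Ve^{-\phi(k)},\qquad m,k\geq1.
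\end{equation}

\section{Inequalities for bounded variables}

In this section $X_1,\ldots,X_n$ satisfy (\ref{eq:W}) and need not be stationary. For $K\subset\mathbb{Z}$, let $S(K)$ be the sum of the $X_i$ with $i\in K\cap[1,n]$. Fix $V>0$ and $\eta\in(0,1]$, and put
$$
b_k=\max\left(\eta,\log\frac{V}{w(k)}\right),\qquad D=\frac{1}{\log2}\sum_{k=1}^n\frac1{b_k},
$$
with $1/b_k=0$ if $w(k)=0$.

We first choose the gaps of a Cantor set. Let $G(u)$ be the number of $k\leq n$ with $b_k<u$. Then
$$
\int_{\eta/2}^{\eta}\sum_{j\geq1}\frac{G(2^jy)}{2^jy}\,\frac{dy}{y}=\int_\eta^\infty\frac{G(u)}{u^2}\,du=D\log2.
$$
So we may fix $y\in(\eta/2,\eta]$ such that the integers $g_j=G(2^jy)$ satisfy $\sum_{j\geq1}2^{-j}g_j\leq yD$.

Given $0<s\leq\eta^2/4$, let $p=\lfloor y/s\rfloor$. As $y/s\geq2/\eta$, we have $p\geq1/\eta$ and $y/p\leq(1+\eta)s$. Let $K_0$ consist of $p$ consecutive integers, and let $K_j$ consist of two copies of $K_{j-1}$ with $g_j$ integers between them. Thus $K_j$ is made of $2^j$ copies of $K_0$, which we call its blocks. The number $\ell_j$ of integers in its convex hull satisfies
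\begin{equation}\label{eq:dens}
\frac{\ell_j}{2^jp}=1+\sum_{i=1}^j\frac{g_i}{2^ip}\leq1+(1+\eta)sD.
\end{equation}

\begin{lemma}\label{lem:fact}
Assume $\Abs{X_i}\leq1$. Let $K$ be a translate of some $K_j$, and let $I_1,\ldots,I_\nu$ be those of its blocks that meet $[1,n]$. For $\Abs{\lambda}\leq s$,
$$
\Abs{\log\E e^{\lambda S(K)}-\sum_{i=1}^\nu\log\E e^{\lambda S(I_i)}}\leq\nu\lambda^2V.
$$
\end{lemma}
\begin{proof}
Suppose both halves $K',K''$ of $K$ meet $[1,n]$. They are at distance $k=g_j+1\leq n$. Since the $b_k$ are nondecreasing, the definition of $g_j$ gives $b_k\geq2^jy>\eta$. Therefore $w(k)\leq V\exp(-2^jy)$.

After truncating each coordinate to $[-1,1]$, the functions $e^{\lambda S(K')}$ and $e^{\lambda S(K'')}$ have Lipschitz norms whose product is at most $\lambda^2\exp(2^jps)\leq\lambda^2\exp(2^jy)$. By (\ref{eq:W}),
$$
\Abs{\E e^{\lambda S(K)}-\E e^{\lambda S(K')}\,\E e^{\lambda S(K'')}}\leq\lambda^2V.
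$$
Both terms are at least 1 by Jensen's inequality, so their logarithms also differ by at most $\lambda^2V$. Repeat the argument within each half. Fewer than $\nu$ of the splits have both halves meeting $[1,n]$, and the other splits produce no error.
\end{proof}

Averaging over translates now gives the inequality for the whole sum.

\begin{theorem}\label{teo:bern}
Let $X_1,\ldots,X_n$ be centered, satisfy (\ref{eq:W}) and be bounded by $c$. Suppose that $\Var\,S(I)\leq\tau^2\Abs{I}+V$ for every interval $I\subset[1,n]$, where $V>0$. For $\eta\in(0,1]$, put
\begin{eqnarray*}
A&=&(1+\eta)n\tau^2+4(1+\eta n)V,\\
B&=&c\left(\frac4{\eta^2}+\frac{1+\eta}{\log2}\sum_{k=1}^n\frac1{\max(\eta,\log(V/w(k)))}\right).
\end{eqnarray*}
Then
\begin{equation}\label{eq:lap}
\log\E e^{tS_n}\leq\frac{At^2}{2(1-B\Abs{t})},\qquad\Abs{t}<1/B.
\end{equation}
Consequently, for all $u,x>0$,
$$
\prob{S_n\geq\sqrt{2Au}+Bu}\leq e^{-u},\qquad
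\prob{S_n\geq x}\leq\exp\left(\frac{-x^2}{2(A+Bx)}\right).
$$
\end{theorem}
\begin{proof}
By scaling and a change of sign, assume $c=1$ and $t>0$. Define $s$ by $1/s=1/t-(1+\eta)D$. Then $s<\eta^2/4$ and $s\leq t/(1-Bt)$.

Let $K$ be uniformly distributed among the $\ell_j+n-1$ translates of $K_j$ whose convex hull meets $[1,n]$, and write $\E_K$ for this average. Every $i\in[1,n]$ belongs to $K$ with the same probability
$$
\kappa=\frac{2^jp}{\ell_j+n-1}.
$$
Each block meets $[1,n]$ for $n+p-1$ translates. Therefore
$$
\E_KS(K)=\kappa S_n,\qquad\E_K\Abs{K\cap[1,n]}=\kappa n,\qquad\E_K\nu\leq\kappa(1+\eta n).
$$
Fix $t'\in(0,t)$. By (\ref{eq:dens}), $\liminf_j\kappa\geq t/s$, so $\lambda=t'/\kappa\leq s$ for large $j$. H\"older's inequality gives
$$
\log\E e^{t'S_n}\leq\E_K\log\E e^{\lambda S(K)}.
$$
On a block $I$ we have $\Abs{\lambda S(I)}\leq\eta$. As $e^z\leq1+z+(1+\eta)z^2/2$ for $\Abs{z}\leq\eta$,
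$$
\log\E e^{\lambda S(I)}\leq\frac{1+\eta}2\lambda^2\left(\tau^2\Abs{I\cap[1,n]}+V\right).
$$
Together with Lemma~\ref{lem:fact}, this yields $\log\E e^{t'S_n}\leq\kappa\lambda^2A/2\leq tsA/2$. Letting $t'\uparrow t$ proves (\ref{eq:lap}). The tail bounds follow from (\ref{eq:lap}) by optimizing in Markov's inequality (see \cite[Section~2.4]{BLM13}).
\end{proof}

\begin{corollary}\label{cor:geom}
Let the $X_i$ be centered and bounded by $c$, and let $\rho\in(0,1)$. Assume either that they are L-weakly dependent with $v(k)\leq C_0c^2\rho^k$, or that $\alpha(k)\leq C_0\rho^k$. Let $\tau^2$ be the maximum of $\Var\,S(I)/\Abs{I}$ over the intervals $I\subset[1,n]$. Then, for $n\geq2$ and $x>0$,
$$
\prob{\Abs{S_n}\geq x}\leq2\exp\left(\frac{-x^2}{4n\tau^2+16c^2+Ccx\log n}\right),
$$
where $C$ depends only on $C_0$ and $\rho$.
\end{corollary}
\begin{proof}
By Examples~\ref{ex:L} and~\ref{ex:alpha}, $w(k)\leq Cc^2\rho^k$. Take $\eta=1$ and $V=c^2/n$. Then $A\leq2n\tau^2+8c^2$ and $\log(V/w(k))\geq k\log(1/\rho)-\log(Cn)$. Apart from $O(\log n)$ initial terms, each at most 1, the terms of the sum defining $B$ are $O(1/k)$. Hence $B\leq Cc\log n$.
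\end{proof}

\section{Convergence rates for stationary sequences}

\subsection{Large deviations}

\begin{theorem}\label{teo:ld}
Let $\phi$ be a rate function, and consider a sequence in $\mathcal{W}(\phi)$ bounded by $c$.
\begin{itemize}
\item[(i)] If $\sum_k1/\phi(k)<\infty$, there is $C>0$ such that
\begin{equation}\label{eq:hoef}
\prob{\Abs{S_n}\geq x}\leq2e^{-x^2/(Cn)},\qquad n\geq1,\ x>0.
\end{equation}
\item[(ii)] If $\sum_k1/\phi(k)=\infty$, then for every $\varepsilon>0$, all large $n$ and all $u>0$,
$$
\prob{S_n\geq\sqrt{2(\sigma^2+\varepsilon)nu}+(1+\varepsilon)\frac{cH_n}{\log2}\,u}\leq e^{-u}.
$$
In particular, if $x_nH_n/n\to\infty$,
$$
\limsup_{n\to\infty}\frac{cH_n}{x_n}\log\prob{S_n\geq x_n}\leq-\log2.
$$
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{teo:bern} with $\tau=\sigma$ and with $V$ from (\ref{eq:V}). Then
\begin{equation}\label{eq:AB}
\frac An\longrightarrow(1+\eta)\sigma^2+4\eta V,\qquad B\leq c\left(\frac4{\eta^2}+(1+\eta)\frac{H_n}{\log2}\right).
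\end{equation}
In (i), $B$ is bounded and only $x\leq cn$ needs to be considered. In (ii), choose $\eta$ small. For the last assertion take $u=x_n\log2/((1+2\varepsilon)cH_n)$, for which $\sqrt{nu}=o(x_n)$, and then let $\varepsilon\to0$.
\end{proof}

\subsection{Moderate deviations}

Below the level $n/H_n$, the Gaussian term gives the exact exponential order.

\begin{theorem}\label{teo:md}
Let $\phi$ be a rate function, and consider a sequence in $\mathcal{W}(\phi)$ with $\sigma^2>0$. If $x_n/\sqrt n\to\infty$ and $x_nH_n/n\to0$, then
\begin{equation}\label{eq:md}
\log\prob{S_n\geq x_n}\sim-\frac{x_n^2}{2\sigma^2n}.
\end{equation}
\end{theorem}
\begin{proof}
Assume $\Abs{X_i}\leq1$. By the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ98}, it suffices to show that
$$
\log\E e^{tS_n}\sim n\sigma^2t^2/2
$$
whenever $t=t_n$ satisfies $tH_n\to0$ and $nt^2\to\infty$. We may take $t>0$. The upper bound follows from (\ref{eq:lap}) and (\ref{eq:AB}) by letting $\eta\to0$.

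For the lower bound, fix $\eta<1$ and construct the sets $K_j$ with $s=t$. Since $tD\to0$, the averaging in the proof of Theorem~\ref{teo:bern} provides a translate $K$ containing all but $o(n)$ points of $[1,n]$. Put $R=S_n-S(K)$ and $\lambda=(1-\eta)t$. By H\"older's inequality,
$$
\log\E e^{\lambda S(K)}\leq(1-\eta)\log\E e^{tS_n}+\eta\log\E e^{-\lambda R/\eta}.
$$
The $o(n)$ variables in $R$, numbered consecutively, still satisfy (\ref{eq:W}), and any sum of $m$ of them has variance at most $Cm$. By Theorem~\ref{teo:bern}, the last term above is $o(nt^2)$.

For each block $I$, the inequalities $e^z\geq1+z+(1-\eta)z^2/2$ for $\Abs{z}\leq\eta$, and $\log(1+z)\geq(1-\eta)z$ for $0\leq z\leq\eta$, give
$$
\log\E e^{\lambda S(I)}\geq\frac{(1-\eta)^2}2\lambda^2\left(\sigma^2\Abs{I\cap[1,n]}-V\right).
$$
As $p\to\infty$, only $\nu\leq2+n/p=o(n)$ blocks meet $[1,n]$. Lemma~\ref{lem:fact} therefore shows that
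$$
\liminf_{n\to\infty}\frac{\log\E e^{tS_n}}{nt^2}\geq(1-\eta)^3\frac{\sigma^2}2.
$$
Let $\eta\to0$.
\end{proof}

\section{Optimality of the rates}

\begin{theorem}\label{teo:ex}
Let $\phi$ be a rate function, regularly varying at infinity, with $\sum_k1/\phi(k)=\infty$, and let $\theta\in(0,1)$. There is a centered, strictly stationary sequence with values in $\{-1,1\}$ such that:
\begin{itemize}
\item[(i)] it is L-weakly dependent, both $v(k)$ and $\beta(k)$ are $O(e^{-\phi(k)})$, and $\sigma^2\geq1/2$;
\item[(ii)] whenever $x_n\leq n$ and $\liminf x_nH_n/n>0$,
$$
\liminf_{n\to\infty}\frac{H_n}{x_n}\log\prob{S_n\geq x_n}\geq-\frac{\log2}{\theta}.
$$
\end{itemize}
\end{theorem}

The proof occupies the next three subsections. Put $\delta=(1-\theta)/4$. We use an integer $m_0$, taken large enough in terms of $\phi$ and $\theta$.

\subsection{The cost of a constant run}

Convexity and the divergence of $\sum1/\phi(k)$ force $\phi$ to have index 1. Its inverse $r=\phi^{-1}$ is therefore regularly varying with index 1 \cite[Theorem~1.5.12]{BGT87}, and $r(s)/s$ is nonincreasing. Define
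$$
F(u)=u+\frac{\theta u}{\log2}\int_{m_0}^{\max(u,m_0)}\frac{r(s)}{s^2}\,ds,\qquad L=F^{-1},\qquad r_m=r(L(m)).
$$
A constant run of length $m$ will have probability at least of the order $e^{-L(m)}$.

We have $L(m)=m$ for $m\leq m_0$. For $m>m_0$, we have $1\leq F'\leq C\log m$ almost everywhere on $[0,m]$, with $C$ independent of $m_0$. Hence $m/(C\log m)\leq L(m)\leq m$, and for large $m_0$,
\begin{equation}\label{eq:size}
\min(L(m),r_m)\geq m^{9/10},\qquad m>m_0.
\end{equation}

\begin{lemma}\label{lem:cost}
We have $L(m)\sim m\log2/(\theta H_m)$. Moreover, if $m>m_0$, $k\geq1$, and $a_1,\ldots,a_k\geq0$ satisfy
$$
a_1+\cdots+a_k\leq m-\max(k-1,1)(\theta+2\delta)r_m,
$$
then $L(a_1)+\cdots+L(a_k)\leq L(m)-\sqrt m$.
\end{lemma}
\begin{proof}
Integration by parts gives $\int_{m_0}^ur(s)s^{-2}\,ds=H_{r(u)}+O(1)$. Also $H_{r(u)}=H_u+O(1)$. When $r(u)\geq u$ this follows from (\ref{eq:H}), because $r(u)\leq r(1)u$. When $r(u)<u$ it follows from
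$$
\int_{r(u)}^u\frac{dx}{\phi(x)}\leq\frac{r(u)}u\log\frac u{r(u)}\leq1.
$$
So $F(u)\sim\theta uH_u/\log2$. In particular $m/L(m)=O(H_m)$, and (\ref{eq:H}) gives $H_{L(m)}\sim H_m$. This proves the first assertion.

Next we show that
\begin{equation}\label{eq:merge}
F(u+u')\leq F(u)+F(u')+(\theta+\delta)r(u+u'),\qquad u,u'\geq0.
\end{equation}
We may assume $u,u'>0$ and $U=u+u'>m_0$. Given $\zeta>0$, Potter's bound \cite[Theorem~1.5.6]{BGT87} gives, for large $m_0$,
$$
\frac{r(s)}s\leq(1+\zeta)\frac{r(U)}U\left(\frac Us\right)^\zeta,\qquad m_0\leq s\leq U.
$$
With $z=u/U$, it follows that $F(U)-F(u)-F(u')$ is at most
$$
\frac{\theta(1+\zeta)r(U)}{\log2}\left(z^{1-\zeta}\log\frac1z+(1-z)^{1-\zeta}\log\frac1{1-z}\right).
$$
As $\zeta\to0$, the last bracket converges uniformly in $z$ to the binary entropy, which is at most $\log2$. A small $\zeta$ gives (\ref{eq:merge}).

If the second assertion failed, we could choose $u_i\in[0,L(a_i)]$ with sum $L(m)-\sqrt m$. The bound on $F'$ and $k-1$ applications of (\ref{eq:merge}) would give
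\begin{eqnarray*}
m-C\sqrt m\log m&\leq&F(L(m)-\sqrt m)\\
&\leq&\sum_ia_i+(k-1)(\theta+\delta)r_m\ \leq\ m-\delta r_m.
\end{eqnarray*}
For large $m_0$ this contradicts (\ref{eq:size}).
\end{proof}

\subsection{Construction of the finite dimensional laws}

We define signed measures $\omega_m$ on $\{-1,1\}^m$ recursively. For a word $x$ of length $m$ write $\omega(x)=\omega_m(\{x\})$, and put
\begin{equation}\label{eq:Z}
Z(x)=\sum_{x=x^1\cdots x^k}\omega(x^1)\cdots\omega(x^k),\qquad Z(\emptyset)=1,
\end{equation}
the sum being over all ways of cutting $x$ into nonempty words. For a finite interval $\Lambda$, let $Z_\Lambda$ be the measure on $\{-1,1\}^\Lambda$ with these weights.

Let $\omega_1$ be the uniform probability, and let $\omega_m=0$ for $2\leq m\leq m_0$. Every subsequent $\omega_m$ will have total mass zero, so each $Z_\Lambda$ has total mass one.

For $m>m_0$, divide $[1,m]$ into $N=\lceil m^{1/5}\rceil$ nonempty intervals, called \emph{cells}, of length at most $m^{4/5}+1$. A \emph{window} is either the whole of $[1,m]$, or an interval made of cells and having length at least $(\theta+2\delta)r_m$. There are at most $N^2$ windows.

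For a union of cells $T$, let $R_T$ be the following operator on signed measures. It takes the marginal outside $T$ and forms its product with the measures $Z_\Gamma$, where $\Gamma$ runs over the cells in $T$. These measures are already defined, and $R_TR_{T'}=R_{T\cup T'}$. Let $\Delta$ be the sum of the unit masses at the two constant words, and set
\begin{equation}\label{eq:omega}
\omega_m=e^{-L(m)}\prod_{W\ {\rm window}}({\rm Id}-R_W)\,\Delta.
\end{equation}
By induction, all these measures are invariant under $x\mapsto-x$.

Let $d_m=\lfloor(1-\delta)r_m\rfloor$. By (\ref{eq:size}), every subinterval of $[1,m]$ with $d_m$ points contains a window. The factors in (\ref{eq:omega}) commute, and a measure in the range of ${\rm Id}-R_W$ has zero marginal outside $W$. This gives the property on which the construction rests:
\begin{itemize}
\item[(V)] \emph{The integral of $g$ with respect to $\omega_m$ vanishes if $g$ is constant, or if there are $d_m$ consecutive coordinates on which $g$ does not depend.}
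\end{itemize}

Expand (\ref{eq:omega}) as $\omega_m=\omega_m^+-\omega_m^-$, where $\omega_m^+$ and $\omega_m^-$ collect the terms with an even and an odd number of windows, respectively. Let $\epsilon_m$ be the total mass of $\omega_m^++\omega_m^-$. For $2\leq m\leq m_0$ these quantities are zero. For $m>m_0$,
$$
\epsilon_m\leq2^{N^2+1}e^{-L(m)}\leq e^{\sqrt m-L(m)}.
$$
By convexity, $\phi(d_m)\leq(1-\delta)L(m)$. Thus, for large $m_0$ and all $s\geq0$,
\begin{equation}\label{eq:a}
a(s):=\sum_{m>m_0,\ d_m\geq s}m^2\epsilon_m\leq\frac12e^{-(1+\delta)\phi(s)},
\end{equation}
since (\ref{eq:size}) gives $\sum_{m>m_0}m^2\exp(\sqrt m-\delta^2L(m))\leq1/2$.

Finally, if $x$ is indexed by $\Lambda$ and $t,t+1\in\Lambda$, then (\ref{eq:Z}) gives
\begin{equation}\label{eq:cut}
Z(x)=Z(x_{\leq t})Z(x_{>t})+\sum_{Q\ni t,t+1}Z(x_{<Q})\,\omega(x_Q)\,Z(x_{>Q}).
\end{equation}
Here $Q$ runs over subintervals of $\Lambda$, and $x_{<Q}$ and $x_{>Q}$ are the parts of $x$ to the left and to the right of $Q$. We now show that the $Z_\Lambda$ are probability measures.

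\begin{lemma}\label{lem:pos}
For every word $x$ of length $n\geq1$:
\begin{itemize}
\item[(a)] $Z(x)>0$, and $Z(x')Z(x'')\leq2Z(x)$ whenever $x=x'x''$;
\item[(b)] $Z(x)\geq e^{-L(n)}$ if $x$ is constant;
\item[(c)] $\sum_{Q\ni t,t+1}Z(x_{<Q})(\omega^++\omega^-)(x_Q)Z(x_{>Q})\leq3Z(x)$ for every $t$.
\end{itemize}
\end{lemma}
\begin{proof}
For $n\leq m_0$ we have $Z(x)=2^{-n}$, and the assertions are clear. Let $n>m_0$, and assume them for shorter words. Then $\omega_m^\pm$ are nonnegative for $m\leq n$. Let $M(z)$ be the largest value of $Z(z')Z(z'')$ over the decompositions $z=z'z''$ into nonempty words. We claim that
\begin{equation}\label{eq:dom}
\omega^-(z)\leq m^{-3}M(z)\qquad\mbox{if $z$ has length }m\in(m_0,n].
\end{equation}

Let $T$ be a nonempty union of windows. Let $a_1,\ldots,a_k$ be the lengths of the maximal intervals of its complement in $[1,m]$. If $k\geq1$, then $T$ has at least $\max(k-1,1)$ components, each of length at least $(\theta+2\delta)r_m$. Lemma~\ref{lem:cost} gives $\sum_iL(a_i)\leq L(m)-\sqrt m$. By (\ref{eq:size}), this also holds when $k=0$.

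The weight $R_T\Delta(z)$ vanishes unless $z$ is constant outside $T$. In that case, cut $z$ into pieces along the cells of $T$ and the $k$ complementary intervals. There are between 2 and $N$ pieces. Using (b) and then (a) for shorter words,
$$
e^{-L(m)}R_T\Delta(z)\leq2e^{-\sqrt m}\prod_{{\rm pieces}\ z'}Z(z')\leq2^{N+1}e^{-\sqrt m}M(z).
$$
As $\omega_m^-$ has at most $2^{N^2}$ terms and $N^2=o(\sqrt m)$, the claim follows.

By (\ref{eq:dom}) and two applications of (a) to shorter words,
$$
Z(x_{<Q})\,\omega^-(x_Q)\,Z(x_{>Q})\leq4\Abs{Q}^{-3}M(x).
$$
At most $m$ intervals of length $m$ contain $t$ and $t+1$. So, for every $t$, the terms of (\ref{eq:cut}) coming from $\omega^-$ have total size at most $4M(x)\sum_{m>m_0}m^{-2}\leq M(x)/2$.

Choose $t$ where $M(x)$ is attained. Keeping the term with $Q=\Lambda$, we obtain
$$
Z(x)\geq\frac12M(x)+\omega^+(x).
$$
This proves (a). It also proves (b), because $\omega_n^+\geq e^{-L(n)}\Delta$. Finally, by (\ref{eq:cut}), the sum in (c) is at most $Z(x)+M(x)\leq3Z(x)$.
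\end{proof}

\subsection{Control of the dependence}

In the next two lemmas $X_\Lambda$ has law $Z_\Lambda$, and the constants do not depend on $\Lambda$. Write $Z_{>t}(g)$ for the integral of $g$ with respect to $Z_{\Lambda\cap(t,\infty)}$. Let $\mathcal{L}$ be the set of functions that change by at most 1 when one coordinate is changed. For $t\in\Lambda$ and $k\geq1$, put
$$
\Theta_{t,k}=\sup_g\Abs{\E(g\mid X_i,\,i\leq t)-\E g},
$$
where $g\in\mathcal{L}$ depends only on the coordinates $i\geq t+k$.

\begin{lemma}\label{lem:theta}
We have $\E\Theta_{t,k}\leq Ce^{-(1+\delta/2)\phi(k)}$, and $\Vert\Theta_{t,k}\Vert_q\leq C_q$ for every finite $q\geq1$.
\end{lemma}
\begin{proof}
We may assume $t+k\in\Lambda$. Normalize the functions $g$ by $Z_{>t}(g)=0$, and let $\Theta'$ be the supremum of $\Abs{\E(g\mid X_i,\,i\leq t)}$. As $\Theta_{t,k}\leq\Theta'+\E\Theta'$, it suffices to estimate $\Theta'$.

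Let $y$ be a value of the variables up to time $t$, and let $\mathbb{P}(y)$ be its probability. For an interval $Q$ containing $t$ and $t+1$, write $t+s$ for its right endpoint and $y_Q$ for the part of $y$ inside $Q$. By (\ref{eq:cut}),
\begin{equation}\label{eq:cond}
\E(g\mid y)=\sum_{Q\ni t,t+1}\frac{Z(y_{<Q})}{\mathbb{P}(y)}\sum_z\omega(y_Qz)\,Z_{>t+s}(g(z,\cdot)),
\end{equation}
where $z$ runs over the words indexed by $(t,t+s]$. Define
$$
h_Q(y)=\frac{Z(y_{<Q})}{\mathbb{P}(y)}\sum_z(\omega^++\omega^-)(y_Qz).
$$
Then $\E h_Q=\epsilon_{\Abs{Q}}$, and $\sum_Qh_Q\leq3$ by Lemma~\ref{lem:pos}(c).

To bound the integrals in (\ref{eq:cond}), expand the identity $Z_{>t}(g)=0$ by applying (\ref{eq:cut}) at the point $t+s$. An interval $Q'$ of length $m$ containing $t+s$ and $t+s+1$ contributes at most $m\epsilon_m$ in absolute value, since $\omega_m$ has mass zero and $g\in\mathcal{L}$. There are two cases.

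Suppose $s<k$. Then $g$ does not depend on $z$. By (V), the interval $Q'$ contributes only if it reaches $t+k$ and $d_m>k-s$. Hence $\Abs{Z_{>t+s}(g)}\leq a(k-s)$. Again by (V), the term of $Q$ in (\ref{eq:cond}) vanishes unless $d_{\Abs{Q}}>s$.

Suppose $s\geq k$. Changing $z$ changes $g$ by at most $s$, so $\Abs{Z_{>t+s}(g(z,\cdot))}\leq s+a(0)\leq\Abs{Q}$. Since $g$ does not depend on the first $k-1$ letters of $z$, the term of $Q$ vanishes unless $d_{\Abs{Q}}\geq k$.

These bounds are uniform in $g$. Using (\ref{eq:a}) and convexity,
$$
\E\Theta'\leq\sum_{s=1}^{k-1}a(s)a(k-s)+a(k)\leq ke^{-2(1+\delta)\phi(k/2)}.
$$
The first assertion follows because $2\phi(k/2)\sim\phi(k)$ and $\log k=o(\phi(k))$.

The same bounds show that $\Theta'\leq\sum_Q\Abs{Q}h_Q$. By H\"older's inequality, $\E(\Theta')^q\leq3^{q-1}\sum_mm^{q+1}\epsilon_m<\infty$.
\end{proof}

Lemma~\ref{lem:theta} compares only the past with the future. A martingale decomposition extends it to interlaced sets.

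\begin{lemma}\label{lem:inter}
The law $Z_\Lambda$ satisfies (\ref{eq:L}) with $\gamma_k=Ce^{-\phi(k)}$.
\end{lemma}
\begin{proof}
It suffices to consider $f=f(X_I)$ and $g=g(X_J)$ in $\mathcal{L}$. Let $\mathcal{G}_t$ be generated by the $X_i$ with $i\leq t$ and $i\in I\cup J$, and put $P_t=\E(\cdot\mid\mathcal{G}_t)-\E(\cdot\mid\mathcal{G}_{t-1})$. Then
$$
\Cov(f,g)=\sum_{t\in I\cup J}\E(P_tf\,P_tg).
$$
Let $t\in I$. If $J$ has no point after $t$, then $P_tg=0$. Otherwise let $t+k$ be the first such point.

Obtain $\bar f$ and $\bar g$ from $f$ and $g$ by integrating the coordinates after $t$ with respect to their unconditional law. Then $\Abs{P_t\bar f}\leq1$, and $P_t\bar g=0$ because $t\notin J$. Given all the variables up to time $t$, the conditional expectations of $f-\bar f$ and $g-\bar g$ are bounded in absolute value by $\Theta_{t,1}$ and $\Theta_{t,k}$, respectively.

Choose $q>2$ with $(1+\delta/2)(1-2/q)\geq1$, and let $q'$ be its conjugate exponent. By H\"older's inequality and Lemma~\ref{lem:theta},
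\begin{eqnarray*}
\Abs{\E(P_tf\,P_tg)}&\leq&2(1+2\Vert\Theta_{t,1}\Vert_q)\Vert\Theta_{t,k}\Vert_{q'}\\
&\leq&C\Vert\Theta_{t,k}\Vert_1^{1-2/q}\Vert\Theta_{t,k}\Vert_2^{2/q}\ \leq\ Ce^{-\phi(k)}.
\end{eqnarray*}
The case $t\in J$ is symmetric. Different values of $t$ give different pairs $\{t,t+k\}$, each with one point in $I$ and one in $J$. Summing proves (\ref{eq:L}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:ex}]
Let $f$ depend on finitely many coordinates, all in $\Lambda$, with $\Abs{f}\leq1$. Add a point at one end of $\Lambda$, at distance $j$ from these coordinates. By (\ref{eq:cut}) and the zero mass of the $\omega_m$, this changes $Z_\Lambda(f)$ by at most $\sum_{m>j}\epsilon_m$, which is summable in $j$. So $Z_\Lambda$ converges as the endpoints of $\Lambda$ tend to $-\infty$ and $+\infty$ in any manner. The limit is therefore stationary. It is also symmetric, hence centered.

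The inequality of Lemma~\ref{lem:inter} passes to the limit and gives $v(k)=O(e^{-\phi(k)})$. Indicator functions belong to $\mathcal{L}$, so $\E\Theta_{t,k}$ bounds the absolute regularity coefficient between any finite past and any finite future at distance $k$. Passing to the limit, and then enlarging the past and the future, gives $\beta(k)=O(e^{-\phi(k)})$.

For $i\neq j$, symmetry shows that a term of (\ref{eq:Z}) contributes to $\E X_iX_j$ only if $i$ and $j$ lie in the same piece. Thus $\sum_{j\neq i}\Abs{\E X_iX_j}\leq a(0)\leq1/2$, and $\sigma^2\geq1/2$. This proves (i).

Let $1\leq m\leq n$. Applying Lemma~\ref{lem:pos}(a) at the points $0$, $m$ and $n$, we see that $8Z_\Lambda$ dominates the product of the measures of the resulting intervals. Under this product, $X_1=\cdots=X_m=1$ with probability at least $e^{-L(m)}$. Independently, $X_{m+1}+\cdots+X_n\geq0$ with probability at least $1/2$. Hence, in the limit,
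$$
\prob{S_n\geq m}\geq\frac1{16}e^{-L(m)}.
$$
Take $m=\lceil x_n\rceil$. As $n/m=O(H_n)$, (\ref{eq:H}) gives $H_m\sim H_n$, and (ii) follows from Lemma~\ref{lem:cost}.
\end{proof}

\subsection{The exact rates}

We can now put the upper and lower bounds together.

\begin{theorem}\label{teo:main}
Let $\phi$ be a rate function, regularly varying at infinity. Among the centered, strictly stationary sequences bounded by 1, let $\mathcal{C}$ be any one of the following classes: the L-weakly dependent sequences with $v(k)=O(e^{-\phi(k)})$, the sequences with $\alpha(k)=O(e^{-\phi(k)})$, or the sequences with $\beta(k)=O(e^{-\phi(k)})$. The following are equivalent:
\begin{itemize}
\item[(a)] $\sum_k1/\phi(k)<\infty$;
\item[(b)] every sequence in $\mathcal{C}$ satisfies (\ref{eq:hoef}) for some $C$;
\item[(c)] for every sequence in $\mathcal{C}$ and every $\varepsilon>0$, $\prob{S_n\geq\varepsilon n}$ decreases geometrically.
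\end{itemize}
If the series diverges, then for every $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:exact}
\sup_{\mathcal{C}}\ \limsup_{n\to\infty}\frac{H_n}n\log\prob{S_n\geq\varepsilon n}=-\varepsilon\log2.
\end{equation}
In that case $\mathcal{C}$ also contains a sequence with $\sigma^2>0$ for which (\ref{eq:md}) fails at $x_n=Cn/H_n$, for every sufficiently large $C$.
\end{theorem}
\begin{proof}
Each class is contained in $\mathcal{W}(\phi)$. So (a) implies (b) by Theorem~\ref{teo:ld}(i), and (b) clearly implies (c).

If the series diverges, each class contains the sequences of Theorem~\ref{teo:ex}. They violate (c), because $H_n\to\infty$. Letting $\theta\to1$ and using Theorem~\ref{teo:ld}(ii) gives (\ref{eq:exact}). Finally, at $x_n=Cn/H_n$ the right side of (\ref{eq:md}) equals $-Cx_n/(2\sigma^2H_n)$. This is incompatible with Theorem~\ref{teo:ex}(ii) once $C>2\sigma^2(\log2)/\theta$.
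\end{proof}

\begin{remark}
For geometric coefficients, $H_n\sim\log n/\log(1/\rho)$, so the extremal exponential order in (\ref{eq:exact}) is $\rho^{\varepsilon n/\log_2n}$. Thus the factor $\log n$ in Corollary~\ref{cor:geom} cannot be replaced by $o(\log n)$, even for a fixed stationary sequence with positive asymptotic variance. For coefficients $O(k^{-k})$ the exact loss is of order $\log\log n$. For coefficients $O(\exp(-k(\log k)^b))$ with $b>1$, Hoeffding's inequality holds.
\end{remark}

\end{document}
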